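# Threshold-Replay Control for Large Asymmetric Multi-robot Scheduling Systems at Every Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ robots serving $N>M$ locations with independent Bernoulli arrivals, unit service times and at most one robot per location. The arrival rates $p_i$, the holding costs and the destination-dependent switching delays may all differ. Rates are bounded away from one, and costs and delays lie in fixed ranges. Pricing robot time gives an explicit lower bound $L$ on the long-run average cost. Let $\nu=\sum_i\sqrt{p_i/p_{\max}}$ be the effective number of locations. Whenever $(\log N)/\nu$ is below a constant, we construct a policy, Threshold-Replay, whose cost is at most
$$L+C\big((\log N)/\nu\big)^{1/4}(L+N).$$
The constants depend on neither the fleet size nor the load. The result therefore covers a single robot, and also large fleets whose total spare capacity is an arbitrarily small fraction of one robot. If $\nu/\log N$ and $L/N$ both tend to infinity, the optimal cost obeys a closed-form square-root law. For bounded $\nu$ and unit holding costs, we show that $L$ is not tight in heavy traffic.

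## I. INTRODUCTION

A fleet of robots serving randomly arriving tasks loses time whenever a robot moves. Frequent moves waste capacity, and rare moves leave tasks waiting. When locations differ in traffic, urgency and accessibility, this tradeoff must be settled for each of them with one shared fleet. Our aim is to find the optimal cost of a large system of this kind, together with a policy that nearly attains it.

Exact solutions are known mainly for one server. Hofri and Ross [1] treat two queues, and Liu, Nain and Towsley [2] establish exhaustive, longest-queue-first service for symmetric systems. Merati and Castañón [3] formulated the multi-robot model used here and proposed the Exhaustive-Serve-Longest (ESL) rule for identical locations. They left unequal arrival rates and unequal setup times open. The later paper [4] trains a neural policy for unequal rates, without a performance guarantee.

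We do not use the optimality theorem stated in [3], which fails for two robots. Let three locations hold $1,1,3$ tasks, with robots at the first two. Without arrivals, ESL produces the backlogs $5,3,3,2,1$, whereas sending one robot to the third location at once allows $5,4,3,1$. Hence ESL is suboptimal for a discount factor near one and a small enough arrival rate.

For asymmetric single-server polling, square-root rules for visit frequencies and related lower bounds are classical [5]–[7]. Asymptotic analyses cover two queues in heavy traffic [8], and a prescribed visiting order with large switchover times [9]. With several servers, even evaluating a given policy usually requires approximations [10].

Our approach is closest to Whittle's relaxation of restless bandits [11], in which the resource constraint holds only on average. Conditions for its asymptotic tightness are known for identical arms [12], [13] and for fully heterogeneous arms [14], [15]. These theorems assume finite state spaces, a budget proportional to $N$, and attractor or mixing-type conditions. They do not cover a fixed number of robots or a load tending to one. The latter regime has a specific obstacle. If every location follows its own optimal rule, the number of robots requested fluctuates by order $\sqrt M$. The spare capacity may be far smaller, so the fleet can afford neither a reserve for the peaks nor many additional switches.

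In this work we prove that the relaxation is nevertheless accurate to within $o(L+N)$ as $\nu/\log N\to\infty$, uniformly over fleet sizes and all loads below one, under the bounds (1) below. To our knowledge, this is the first asymptotically exact solution of an asymmetric multi-server system with switching delays that is uniform in the load. The main tool is a sample-path result, Proposition 3, which lets a nearly saturated fleet replay independently planned visits with little added backlog. Three ingredients are borrowed: the threshold rules for one queue [16], [17], the idea of following simulated single-arm policies [13], and the style of induction used for multiprocessor tardiness bounds [18].

## II. PROBLEM FORMULATION

### A. System description

There are $N$ locations and $M<N$ robots, and time is slotted. Location $i$ receives a task at the end of slot $t$ if $a_i(t)=1$. The variables $a_i(t)\sim\text{Bernoulli}(p_i)$ are independent, and $q_i=1-p_i$. Serving a task takes one slot. Travelling to location $i$ takes an integer number $s_i$ of slots. Each task at $i$ costs $c_i$ per slot. We assume
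$$0<p_i\le\bar p<1,\qquad 1\le s_i\le\bar s,\qquad 1\le c_i\le\bar c,\qquad \varepsilon:=M-\sum_ip_i>0. \tag{1}$$
Constants $C$, and those implicit in $O(\cdot)$, depend only on $\bar p,\bar s,\bar c$ and may change from line to line. Numbered constants are fixed and have the same dependence.

### B. State dynamics

In each slot every robot is assigned to a location, where it stands or toward which it travels. Distinct robots have distinct assignments, and assignments may be changed in any slot. Let $u_i(t)$ indicate that a robot is assigned to $i$, let $x_i(t)$ be the queue length, and let $d_i(t)$ indicate a service. Service requires $x_i(t)>0$ and a robot assigned to $i$ throughout slots $t-s_i,\dots,t$. Then
$$x_i(t+1)=x_i(t)-d_i(t)+a_i(t),\qquad x_i(0)=0 .$$
For $s_i=c_i=1$ these are the dynamics and costs of [3], [4].

A policy need only name, in each slot, at most $M$ *attended* locations. Robots already assigned to them stay, and the other attended locations receive robots taken from unattended ones.

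### C. Performance criterion

The cost of a non-anticipating policy $\pi$, possibly randomized and with memory, is
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_ic_i\,\mathbb E\,x_i(t),\qquad J^*=\inf_\pi J(\pi).$$
We measure the size of the system by
$$\nu=\sum_i\sqrt{p_i/p_{\max}},\qquad \ell=\log N,\qquad \eta=(\ell/\nu)^{1/4}.$$
Note that $\sum_ip_i/p_{\max}\le\nu\le N$. Thus $\eta\to0$ whenever the busiest location receives a fraction $o(1/\log N)$ of all tasks. Small $\eta$ forces $N$ to be large, and then $\eta^4\ge1/\nu\ge1/N$.

We use two results of Kingman on the all-time maximum of a random walk whose i.i.d. steps have mean $-m<0$ and variance $v$. Its expectation is at most $v/(2m)$ [19]. If the steps are uniformly bounded, $m\to0$ and $v\to v^*>0$, then $m$ times the maximum converges in law to an exponential variable with mean $v^*/2$ [20].

## III. PRICING ROBOT TIME AND REPLAYING VISITS

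This section first derives a lower bound by giving every location a private robot at a price. It then shows that the real fleet can imitate the private robots.

Consider one location. Under *rule* $k\ge1$, its robot is called when the queue reaches $k$, travels for $s_i$ slots, empties the queue and is released. Under rule $0$ the robot is never released. Define
$$h_i(k)=k+s_ip_i,\qquad e_i(k)=\frac{s_ip_iq_i}{h_i(k)},\qquad F_i(k)=p_i+\frac{h_i(k)-1+e_i(k)}2\,\mathbf 1\{k\ge1\}. \tag{2}$$
Then $F_i(k)$ is the mean queue length, and $e_i(k)$ is the fraction of time in which the robot is engaged but not serving. To see this for $k\ge1$, drop the index $i$. Service starts with $X=k+\text{Bin}(s,p)$ tasks. A cycle has on average $h/p$ slots without service and $h/q$ slots with service. Over these slots the queue lengths sum on average to $\mathbb E[X(X-1)]/(2p)$ and $\mathbb E[X(X+1)]/(2q)$, respectively, which gives (2).

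Put
$$g_i(\lambda)=\min_{k\ge0}\{c_iF_i(k)+\lambda e_i(k)\},\qquad L=\max_{\lambda\ge0}\Big\{\sum_ig_i(\lambda)-\lambda\varepsilon\Big\}. \tag{3}$$
Since $F_i(k)=h_i(k)/2+O(1)$, minimizing over $h$ and rounding up gives
$$g_i(\lambda)=\sqrt{2\lambda c_is_ip_iq_i}+O(1),\qquad L=\frac{S^2}{2\varepsilon}+O(N),\qquad S:=\sum_i\sqrt{c_is_ip_iq_i}. \tag{4}$$

**Proposition 1.** *Assume (1). Let $\lambda\ge0$ and $\bar x_i=\lceil g_i(\lambda)/c_i\rceil+s_i$. Every policy satisfies*
$$J(\pi)\ge\sum_ig_i(\lambda)-\lambda\varepsilon+\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_ic_i\,\mathbb E\,(x_i(t)-\bar x_i-1)^+ .$$
*In particular, $J^*\ge L$.*

*Proof.* Fix a location and drop its index. Let $\gamma=(g-cp)/q$. Comparison with rule $0$ gives $0\le\gamma\le\lambda$. For $0\le j\le s$ define
$$r(x)=\frac{c\,(x\wedge\bar x)}q-\gamma,\qquad R(x)=\frac1p\sum_{0\le y<x}r(y),\qquad G_j(x)=\mathbb E\,R(x+\text{Bin}(j,p))+\lambda j .$$
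The increment $G_j(x+1)-G_j(x)=\mathbb E\,r(x+\text{Bin}(j,p))/p$ is at least $-\lambda/p$ and is nondecreasing in $x$ and $j$. Also, with $a\sim\text{Bernoulli}(p)$,
$$G_{j+1}(x)=\lambda+\mathbb E\,G_j(x+a)\ge G_j(x).$$

Let $k^*$ be the smallest minimizer of $G_s$. Since $r(x)\ge0$ for $x\ge g/c$, we have $k^*+s\le\bar x$, so the truncation does not affect $G_s(k^*)$. If $k^*\ge1$, then
$$G_s(k^*)=\frac{h(k^*)}{pq}\big(cF(k^*)+\lambda e(k^*)-g\big)\ge0 .$$
If $k^*=0$, then $G_s(0)\ge G_0(0)=0$. Thus $\psi(x)=G_s(x\vee k^*)$ is nonnegative and nondecreasing. Set $\Phi(x,j)=\min\{G_j(x),\psi(x)\}$, so that $\Phi(\cdot,s)=\psi$.

If $G_j(x)\le\psi(x)$, then $G_j(x+1)\le\psi(x+1)$. For $x+1\ge k^*$ this holds because $G_j\le G_s$. For $x+1<k^*$ it holds because $\psi$ is constant there, and the increment of $G_j$ is at most that of $G_s$, which is negative. In particular, $\Phi(\cdot,0)=R$.

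Let $j(t)$ be the travel time still needed. Its next value $j'$ is $s$ if $u=0$, and $(j-1)^+$ if $u=1$. We claim that
$$\lambda u+\mathbb E\,\Phi(x+a,j')\ge\Phi(x,j).$$
There are four cases.

- If $u=0$, the left side is at least $\psi(x)$.
- If $u=1$ and $j=0$, the difference of the two sides is $\lambda+r(x)\ge0$.
- If $u=1$, $j\ge1$ and $G_{j-1}(x)\le\psi(x)$, the left side equals $G_j(x)$.
- Otherwise $\Phi(x,j-1)=\psi(x)$ and $\Phi(x+1,j-1)\ge\psi(x)-\lambda/p$, so the left side is at least $\psi(x)$.

Now let $V(x,j)=\frac cq\sum_{y<x}(y\wedge\bar x)+\Phi(x,j)-R(x)$. In a slot without service, the first and last terms together have drift $\gamma-c(x\wedge\bar x)$. In a service slot, $\Phi-R$ remains zero and $V$ has drift $-c((x-1)\wedge\bar x)$. Hence, under every action,
$$cx+\lambda(u-d)+\mathbb E[V(x',j')-V(x,j)]\ge cd+\gamma(1-d)+c(x-\bar x-1)^+ . \tag{5}$$

We may assume $J(\pi)<\infty$. A queue grows by at most one per slot, so $x(T)^2/2\le\sum_{t\le T}x(t)$ and $\mathbb E\,x(T)=o(T)$. Since $V$ grows at most linearly, its drift averages to zero, while $d$ averages to $p$. Average (5) over time and sum over locations, using $cp+\gamma q=g$ and $\sum_iu_i=M$. ∎

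The last term in Proposition 1 shows that $L$ can be tight at all loads only in large systems.

**Corollary 1.1.** *Fix $M,N$ and the $s_i$, and take $c_i=1$. Let the rates satisfy (1) and converge to positive limits with sum $M$. Let $\varrho$ be the limit of $\sum_ip_iq_i/S^2$. Then*
$$\liminf J^*/L\ge1+\varrho\,e^{-2/\varrho},\qquad\text{and}\qquad\varrho\ge\lim\frac{1-\bar p}{\bar s\,\nu^2}.$$

*Proof.* Take $\lambda=S^2/(2\varepsilon^2)$. By (4), $\sum_ig_i-\lambda\varepsilon=S^2/(2\varepsilon)+O(N)$ and $\sum_i(\bar x_i+1)=S^2/\varepsilon+O(N)$. The total backlog dominates the reflected random walk with steps $\sum_ia_i(t)-M$. By Kingman's limit theorem and Fatou's lemma, $\varepsilon$ times the last term of Proposition 1 is asymptotically at least $(\varrho S^2/2)e^{-2/\varrho}$. The bound on $\varrho$ follows from $S^2\le\bar s\nu^2p_{\max}$. ∎

From now on we assume (1), and that $\eta$ is below a sufficiently small constant. We choose rules that leave a fraction $\eta$ of the spare capacity unused.

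**Proposition 2.** *Let $\lambda$ maximize $\sum_ig_i(\lambda)-\lambda(1-\eta)\varepsilon$. Put $\kappa_i=1+\sqrt{\lambda p_i}$, $K=\max_i\kappa_i$ and $\Lambda=\sum_i\kappa_i$. There are minimizers $k_i$ in the definition of $g_i(\lambda)$ such that*

*(a) $\kappa_i/C\le k_i+1\le C\kappa_i$;*

*(b) $\sum_ip_i/(CK)\le\sum_ie_i(k_i)\le(1-\eta)\varepsilon$;*

*(c) $\sum_ic_iF_i(k_i)\le L+C\eta\Lambda$ and $\nu K\le\Lambda\le C(L+N)$.*

*Proof.* Trying the rule $\lceil\kappa_i\rceil$ gives $g_i(\lambda)\le C\kappa_i$. Every minimizer $k$ therefore has $k+1\le C\kappa_i$ and $\lambda e_i(k)\le C\kappa_i$. By (2), $e_i(k)\ge p_i/(C(k+1))$. Hence $(\kappa_i-1)^2=\lambda p_i\le C(k+1)\kappa_i$. This proves (a) and the first inequality in (b).

At small prices only rule $0$ is optimal, and $\sum_iq_i>\varepsilon$, so $\lambda>0$. The left and right derivatives of $g_i$ at $\lambda$ are the largest and smallest values of $e_i$ among its minimizers. Their sums over $i$ enclose $(1-\eta)\varepsilon$. Changing the minimizer one location at a time, we find a choice with
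$$0\le\lambda\Big((1-\eta)\varepsilon-\sum_ie_i(k_i)\Big)\le CK .$$
This proves (b), and it shows that $\lambda\varepsilon\le C\Lambda$. Next, $\Lambda=N+\nu\sqrt{\lambda p_{\max}}\ge\nu K$. Therefore
$$\sum_ic_iF_i(k_i)\le L+\lambda\Big(\varepsilon-\sum_ie_i(k_i)\Big)\le L+\eta\lambda\varepsilon+CK\le L+C\eta\Lambda .$$
Finally, (a) and (2) give $\Lambda\le C(\sum_iF_i(k_i)+N)\le C(L+N)+C\eta\Lambda$. The last term is absorbed when $\eta$ is small. ∎

Write $h_i,e_i,F_i$ for the values at $k_i$. Let $y_i=p_i+e_i$ be the fraction of time in which location $i$ engages its private robot.

Each location with $k_i=0$ keeps a robot permanently, at average cost $c_iF_i$. The other locations are *shared*. We may assume that there are some, and within the constructions below all sums run over them. Let $Y=\sum_iy_i$. Of the remaining robots we use $M'$, the smaller of their number and $\lceil2Y\rceil$.

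For a shared location, $y_i=p_i(k_i+s_i)/h_i\le Cp_i$ and $1-y_i=q_ik_i/h_i$. By Proposition 2(b), $M'-Y\ge\min\{\eta\varepsilon,Y\}\ge\eta Y/(CK)$. Hence there are constants $C_0\ge1$ and $\zeta>0$ with
$$1\le M'\le C\nu,\qquad y_i\le1-3\zeta,\qquad Y\le M'-4\delta,\qquad\text{where }\ \delta:=\frac{\eta M'}{C_0K}. \tag{6}$$

A *plan* gives each shared location a sequence of disjoint intervals of slots, called *visits*. At the start of slot $t$, the plan is known up to and including that slot. The first $s_i$ slots of a visit, or all of them if it is shorter, are travel slots. The others are service slots.

The fleet *executes* a service slot by giving the location one opportunity to serve, which is used if a task is present. Let $b_i(t)$ count the service slots planned before $t$ but not executed before $t$. Let $w_i(t)$ indicate that $t$ belongs to a visit of $i$. A set in place of $i$, or an interval in place of $t$, denotes the corresponding sum.

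Fix $\Delta,B,Q\ge1$ and put $C_1=4(\bar s+1)/\zeta$. The *core* $\mathcal A$ is a maximal set of shared locations with
$$Y_{\mathcal A}:=\sum_{i\in\mathcal A}y_i\le(M'-C_1\Delta)^+ .$$
The other shared locations form the *buffer* $\mathcal B$. A plan is *regular* on a time range if, for all $i$ and all slots $t$ and intervals $I$ in that range,

- **(R1)** $w_i(I)\le(1-\zeta)|I|+B$;
- **(R2)** $|w_{\mathcal A}(t)-Y_{\mathcal A}|\le\Delta$;
- **(R3)** $w_{\mathcal A\cup\mathcal B}(I)\le(M'-\delta)|I|+Q$.

A regular plan may often request more than $M'$ robots. The next proposition absorbs these peaks in the buffer, and it delays the core slightly so that robots seldom cross between the two groups. It uses no property of the arrival process.

**Proposition 3.** *There is a non-anticipating dispatcher that uses at most $M'$ robots, executes no service slot early, and has the following property for a constant $C_2$. Let*
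$$\Gamma=C_2\big(\Delta B+Q+M'\Delta/\delta\big),\qquad\Gamma\le H\le\infty .$$
*If the plan is regular on $[0,2H)$, then $\sum_ib_i(t)\le\Gamma$ for all $t\le H$.*

*Proof.* **(A) The core.** Let $D=\lceil2\bar s\Delta/\delta\rceil-1$. Each core visit will be replayed in one piece, with a lag between $0$ and $D$. A visit is *waiting* from its planned start until its replay begins. A waiting visit is *eligible* if the replays of all earlier visits of its location have ended. Let $m(t)$ be the number of core replays running in slot $t$.

In slot $0$, start all waiting visits. In slot $t\ge1$:

1. Start every waiting visit with planned start $t-D$. Such a visit is eligible, because earlier lags are at most $D$.
2. While fewer than $m(t-1)$ replays are running and an eligible visit exists, start the oldest one.

If this ever requires more than $M'$ robots, the dispatcher stops. We will see that this cannot happen while the plan is regular.

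The key observation is the following.

> $(*)$ If $\tau\le t'$, and the decisions in slot $t'$ leave no eligible visit with planned start at most $\tau$, then $m(t)\le m(t-1)$ for $t'<t\le\tau+D$.

Call a visit *old* if its planned start is at most $\tau$, and use induction on $t$. If no old visit was left eligible in slot $t-1$, one can become eligible in slot $t$ only because a replay at its location has just ended. Enough robots are therefore freed for all eligible old visits. Step 1 starts only old visits, and step 2 gives them priority. So they all start, and $m$ does not increase.

Suppose $m$ decreases in slot $t$. Then no eligible visit is left, so every location with $w_i(t)=1$ has a replay running. Thus $m(t)\ge w_{\mathcal A}(t)$. By $(*)$, $m$ does not increase in the next $D$ slots.

Suppose $m$ increases in slot $t$. Then step 2 is not used in that slot. Nor was a visit with planned start after $t-D$ started in an earlier slot, since $(*)$ with $\tau=t-D$ would then forbid the increase. As lags are at most $D$, every running replay belongs to a visit containing $t-D$. Thus $m(t)\le w_{\mathcal A}(t-D)$.

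By (R2), it follows that $|m(t)-Y_{\mathcal A}|\le\Delta$ on $[0,2H)$. Moreover, $m$ increases by at most $2\Delta$ in total over any $D+1$ consecutive slots. Planned core slots not yet replayed lie among the last $D$ slots, so there are at most $DM'$ of them, and $m(I)\le w_{\mathcal A}(I)+DM'$.

**(B) The buffer.** Assume $\mathcal B\ne\emptyset$. The buffer receives $n(t)=M'-m(t)$ robots. Put $\mu=M'-Y_{\mathcal A}$. Let $\Delta'=\Delta$ if $\mathcal A\neq\emptyset$, and $\Delta'=0$ otherwise. Then
$$|n(t)-\mu|\le\Delta'\le\mu/C_1,\qquad1\le\mu\le C_1\Delta+1 .$$
With $Q'=Q+DM'$, condition (R3) and part (A) give
$$w_{\mathcal B}(I)\le n(I)-\delta|I|+Q'. \tag{7}$$

Order the buffer visits by planned start, breaking ties by location. A visit is *open* from its planned start until its replay is complete. In each slot, rank the locations by their oldest open visits and attend the first $n(t)$ of them. Each attended location works for one slot on its oldest open visit. If a replay is interrupted, it spends $s_i$ additional travel slots before it continues.

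The rank of a replay in progress never worsens, because new visits come later in the order. The number of interruptions in slot $t$ is therefore at most $(n(t-1)-n(t))^+$. By part (A) and the choice of $D$, the work added by interruptions during $I$ is at most
$$\min\{\delta,2\bar s\Delta'\}\,|I|+2\bar s\Delta'. \tag{8}$$

By (R1), visits starting before $H$ have length at most $B'=\lceil B/\zeta\rceil$. Let $W=\lceil C_3(B+Q'/\mu)\rceil$, with $C_3$ chosen below. Taking $C_2$ large ensures $B'+W\le H$, so all slots considered below precede $2H$.

We claim that every buffer visit $[\tau,\tau')$ with $\tau<H$ is complete before slot $\tau'+W$. We argue by induction along the order. Put $t_1=\tau+W-\bar s$, and assume that the visit is still open in slot $t_1$. Let $\rho(t)$ count the locations having an open visit no later than this one in the order. This count is nonincreasing for $t\ge\tau$.

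Suppose $\rho(t_1)\le\mu-\Delta'$. Then the location is attended from $t_1$ until the visit is complete. If the replay has already begun, it needs at most $\bar s+\tau'-\tau$ more slots. Otherwise it begins by slot $\tau+W$, by the induction hypothesis for the previous visit of the location, and it takes $\tau'-\tau$ slots. The claim holds in both cases.

Suppose instead that $\rho(t_1)>\mu-\Delta'$. Let $t_0\le\tau$ be the last slot in which a buffer robot is unused, with $t_0=-1$ if there is none. The work done during $(t_0,t_1]$ on visits with planned start at most $\tau$ is at least
$$n((t_0,\tau])+(\mu-\Delta')(W-\bar s).$$
This work has three sources.

- Visits open in slot $t_0$ belong to at most $\mu+\Delta'$ locations. By induction they lie in $[t_0-W-B',\,t_0+B']$. By (R1), their remaining work is at most $(1-\zeta)(\mu+\Delta')W+C\mu B$.
- Visits starting in $(t_0,\tau]$ lie in $(t_0,\tau+B']$. By (7), their total length is at most $n((t_0,\tau])-\delta(\tau-t_0)+Q'+C\mu B$.
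- By (8), interruptions add at most $\delta(\tau-t_0)+2\bar s\Delta'W+C\mu$.

Comparing the lower and upper bounds gives
$$\big(\zeta\mu-2(\bar s+1)\Delta'\big)W\le C\mu B+Q'.$$
The left side is at least $\zeta\mu W/2$. This is impossible when $C_3$ is large, which proves the claim.

At a time $t\le H$, all outstanding buffer slots were therefore planned within the last $W+B'$ slots. By (7), they number at most $2\mu(W+B')+Q'\le C(\Delta B+Q')$. Adding the $DM'$ core slots and using $D\le2\bar s\Delta/\delta$ completes the proof. ∎

We apply Proposition 3 with
$$\Delta=C_4(\sqrt{M'\ell}+\ell),\qquad B=C_4(K+\ell),\qquad Q=C_4\big(\sqrt{K\Lambda\ell}+K\ell/\eta\big),$$
where $C_4$ is large. Recall that $\ell=\eta^4\nu$, $M'\le C\nu$ and $K\le\Lambda/\nu$. These give $\Delta K+Q\le C\eta^2\Lambda$ and $M'\Delta/\delta\le C\eta\Lambda$. Also $\Delta\ell\le CN^{3/4}\le C\eta\Lambda$. Hence
$$\Gamma\le C\eta\Lambda. \tag{9}$$

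It remains to produce regular plans. When the thresholds are at most polynomial in $N$, we simulate the private robots. For larger thresholds, which occur only very close to saturation, the Appendix times the visits by a clock instead. *Threshold-Replay* (TR) is the policy that chooses between these two plans according to $K$ and passes the plan to the dispatcher.

**Proposition 4.** *If $K\le N^{18}$, the shared locations can be served by $M'$ robots at average cost at most $\sum_ic_iF_i+C\eta\Lambda$.*

*Proof.* **(A) The plan.** Divide time into epochs of $H=N^{70}$ slots, and put $\alpha=N^{-20}$. Each location keeps a counter $v_i$, the length of a simulated queue operated under rule $k_i$. The counter receives every real arrival. In slots without one, it receives a *dummy* arrival with probability $\alpha$. Its input $\tilde a_i(t)$ is thus Bernoulli with rate $\tilde p_i=p_i+\alpha q_i$.

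At the start of each epoch, draw the states of the simulated queues independently from their stationary laws, and restart the dispatcher. The visits are the periods in which a simulated robot is engaged. A visit in progress at the start of the epoch is treated as starting there.

Replacing $p_i$ by $\tilde p_i$ changes $F_i$ and $y_i$ by $O(\alpha)$. By (6), $\tilde y_i\le1-2\zeta$ and $\sum_i\tilde y_i\le M'-3\delta$.

**(B) Regularity.** For the analysis, continue the plan of an epoch to $2H$ slots using independent inputs. At any fixed time the $w_i(t)$ are independent with means $\tilde y_i$, so Bernstein's inequality controls (R2).

A simulated cycle consists of a pause lasting until $k_i$ arrivals have occurred, followed by a visit lasting until $k_i+s_i$ arrival-free slots have occurred. Let $\varphi_i$ be zero at the start of the cycle. Let it rise by $(k_i+s_i)/\tilde h_i$ at each arrival during the pause, and fall by $k_i/\tilde h_i$ in each arrival-free slot of the visit. Then $\varphi_i$ is a function of the simulated state, $0\le\varphi_i\le C\kappa_i$, and its drift is $\tilde y_i-w_i(t)$. Hence
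$$w_i(t)-\tilde y_i=\varphi_i(t)-\varphi_i(t+1)+\chi_i(t),$$
where $\chi_i(t)$ is $\tilde a_i(t)-\tilde p_i$ times a predictable factor in $[0,1+\bar s]$. Given the past, the $\chi_i(t)$ are independent and satisfy $\mathbb E\,e^{z\chi_i(t)}\le e^{Cz^2\tilde p_i}$ for $0\le z\le1$. Chernoff's bound gives, for $\theta\ge0$,
$$\mathbb P\big(\chi_i(I)\ge\zeta|I|+\theta\big)\le e^{-\theta/C},\qquad\mathbb P\Big(\sum_i\chi_i(I)\ge\delta|I|+\theta\Big)\le e^{-\theta\eta/(CK)}.$$
The sum $\sum_i\varphi_i(t)$ has constant mean. By Hoeffding's inequality, it deviates from that mean by $\theta$ with probability at most $2e^{-\theta^2/(CK\Lambda)}$.

For large $C_4$, each instance of (R1)–(R3) therefore fails with probability at most $N^{-500}$. There are $O(NH^2)$ instances. Call an epoch *good* if its plan is regular on $[0,2H)$ and every location receives more than $N^{20}$ dummy arrivals during the epoch. Each epoch is good with probability at least $1-H^{-4}$, independently of the past. By Proposition 3, $\mathbb E\sum_ib_i(t)\le\Gamma+1$.

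**(C) The real queues.** Fix $i$ and consider $(x_i-v_i-b_i)^+$. A real arrival leaves it unchanged. A dummy arrival lowers it by one if it is positive. A planned service slot moves one unit from $v_i$ to $b_i$. An execution lowers both $b_i$ and $x_i$, unless $x_i=0$, in which case the quantity is zero afterward. It can rise only through simulated services relabelled as travel, and these occur in the first $\bar s$ slots of the epoch.

Let $Z_j$ be $2\bar s$ plus the value of $x_i$ at the start of epoch $j$. Let $G(t)$ count the dummy arrivals since then. Up to and including the end of the epoch,
$$x_i(t)\le v_i(t)+b_i(t)+(Z_j-G(t))^+. \tag{10}$$
In a good epoch, $v_i+b_i+2\bar s\le N^{20}$. So $U_j=(Z_j-N^{20})^+$ satisfies $U_{j+1}\le(U_j-1)^+$ after a good epoch, and $U_{j+1}\le U_j+H$ always. Consequently
$$\mathbb E[U_{j+1}^3-U_j^3\mid U_j]\le1-U_j^2/2,$$
and the long-run average of $\mathbb E\,Z_j^2$ is at most $CN^{40}$.

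Given $Z_j$, the last term of (10) has expected sum at most $Z_j^2/(\alpha q_i)$ over the epoch. Over all locations, it contributes at most $CN^{41}/(\alpha H)\le1$ to the average cost. Since $\mathbb E\,v_i(t)=F_i+O(\alpha)$, the result follows from (9) and (10). ∎

**Theorem 5.** *There are $\eta_0>0$ and $C$, depending only on $\bar p,\bar s,\bar c$, such that every instance satisfying (1), $M<N$ and $\eta\le\eta_0$ has*
$$L\le J^*\le J(\mathrm{TR})\le L+C\Big(\frac{\log N}{\nu}\Big)^{1/4}(L+N).$$
*Along any sequence of such instances with $\nu/\log N\to\infty$, whatever the fleet sizes and loads:*

1. *If $L/N$ is bounded away from zero, then $J(\mathrm{TR})/J^*\to1$ and $J^*/L\to1$.*
2. *If $L/N\to\infty$, then*
$$J^*=(1+o(1))\,\frac{\big(\sum_i\sqrt{c_is_ip_i(1-p_i)}\big)^2}{2\big(M-\sum_ip_i\big)}.$$

*Proof.* Proposition 1 gives the lower bound. Proposition 4 and Proposition 6 of the Appendix give $J(\mathrm{TR})\le\sum_ic_iF_i+C\eta\Lambda$, where the sum now includes the locations with permanent robots. Proposition 2(c) turns this into the upper bound. Statement 1 follows directly, and statement 2 follows from (4). ∎

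The same bounds hold for every limit point, as $\beta\uparrow1$, of $1-\beta$ times the optimal $\beta$-discounted cost from the empty state. The upper bound is the standard Abelian inequality. For the lower bound, average (5) with weights $(1-\beta)\beta^t$. The averaged increments of $V$ and $x$ then vanish with $1-\beta$ for policies of bounded normalized cost.

## IV. COMPARISON WITH REPORTED EXPERIMENTS

For identical locations with $s_i=c_i=1$, the value $L/N$ is the linear interpolation of the points $(e(k),F(k))$ at $e=\varepsilon/N$. The table compares it with the mean queue lengths reported for ESL. Those figures are finite-horizon simulation averages, and we ran no new simulations.

| $M$ | $N$ | $p$ | Load | $L/N$ | ESL | Source |
|---|---|---|---|---|---|---|
| 3 | 6 | 0.1 | 0.2 | 0.156 | 0.157 | [3] |
| 3 | 6 | 0.25 | 0.5 | 0.417 | 0.471 | [3] |
| 3 | 6 | 0.4 | 0.8 | 1.150 | 1.452 | [3] |
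| 6 | 36 | 0.1167 | 0.7 | 0.685 | 0.753 | [4] |
| 12 | 60 | 0.14 | 0.7 | 0.702 | 0.737 | [4] |

At 60 locations the reported value is within about 5% of the bound. Since Proposition 1 holds at every size, $L$ also provides a benchmark for learned policies in asymmetric systems too large for dynamic programming.

## V. CONCLUSIONS

Under (1), and when $\nu$ is large compared with $\log N$, a single price determines the optimal cost up to an error $o(L+N)$. Each location plans exhaustive visits at a backlog of about $\sqrt{2\lambda s_ip_iq_i/c_i}$. The fleet replays these visits, and a buffer of locations absorbs the fluctuations in demand. The guarantee holds for every fleet size and arbitrarily close to saturation.

Several limitations remain. Travel times depend only on the destination, and no arrival rate may approach one. The error term proportional to $N$ makes the guarantee additive when almost all locations are empty. The constants and epoch lengths were chosen for the proof and are not tuned for small systems. We do not know whether the exponent $1/4$ or the logarithm is necessary.

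## VI. APPENDIX

When $K$ is very large, even a rare failure of regularity would waste more than the spare capacity. We therefore build a plan that is regular on every sample path.

**Proposition 6.** *If $K>N^{18}$, the shared locations can be served by $M'$ robots at average cost at most $\sum_ic_iF_i+C\eta\Lambda$.*

*Proof.* Put
$$T=\lceil N^3K\rceil,\qquad\xi=K/N^2,\qquad\omega=K^{2/3},\qquad n_i=\lceil Te_i/s_i\rceil,\qquad T_i=T/n_i .$$
By Proposition 2(a), $e_i\le Cp_i/\kappa_i\le C/K$, since $p/(1+\sqrt{\lambda p})$ increases in $p$. Hence
$$n_i\le CN^3,\qquad T_i\ge K/C,\qquad p_iq_iT_i\le h_i\le C\kappa_i .$$
We also have $N^{11/4}/C\le\delta T\le N^4$ and $N\omega+N^4\le\xi/N$.

**(A) A periodic skeleton.** Give location $i$ *nominal visits*, which are real intervals of length $p_iT_i$ repeated with period $T_i$. Let $\sigma_i(t)$ be the periodic function with minimum zero that falls at rate $q_i$ during nominal visits and rises at rate $p_i$ otherwise. Its maximum is at most $h_i$, and its mean is at most $h_i/2$.

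The phases can be chosen so that two properties hold for every $t$:

- The sum $\sum_i\sigma_i(t)$ is within $C\sqrt{K\Lambda\ell}$ of its mean.
- The number of core locations with a nominal visit meeting $[t-\xi,t+\xi]$, and the number with one containing that interval, are both within $\Delta$ of $Y_{\mathcal A}$.

To see this, take independent uniform phases. Everything has period $T$, and $\sum_i\sigma_i$ is $N$-Lipschitz. So it suffices to check $O(N^5)$ multiples of $\xi$, with $2\xi$ in place of $\xi$. Each location is counted with probability $p_i+O(\xi/T_i)=y_i+O(N^{-2})$. Hoeffding's and Bernstein's inequalities and a union bound show that suitable phases exist when $C_4$ is large. Fix them.

**(B) Service amounts.** Frame $j$ is $[jT,(j+1)T)$. Let $A_i(j)$ be the number of arrivals in it. Let $\hat A_i(j)$ be the integer closest to $A_i(j)$ within distance $\omega$ of $p_iT$.

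Let $E_i(j)$ indicate that, at some time in frame $j$, the cumulative arrivals within the frame differ from their mean by more than $\omega$. Since $\omega^2/T\ge K^{1/6}/2$, Hoeffding's inequality gives $\mathbb P(E_i(j)=1)\le T^{-3}$. Thus $|\mathbb E\hat A_i(j)-p_iT|\le T^{-2}$. Also $\operatorname{Var}\hat A_i(j)\le p_iT$, because clipping is a contraction.

Let $P=\sum_ip_i$ and $\Theta=\lfloor(P+\delta)T\rfloor$. Demand above $\Theta$ is deferred. Starting from $R_i(0)=0$, choose nonnegative integers with
$$\sum_iR_i(j+1)=\Big(\sum_iR_i(j)+\sum_i\hat A_i(j)-\Theta\Big)^+,\qquad R_i(j+1)\le R_i(j)+\hat A_i(j),$$
such that no two differences $R_i(j+1)-R_i(j)$ have opposite signs. Kingman's bound gives
$$\mathbb E\sum_iR_i(j)\le M'/\delta=C_0K/\eta. \tag{11}$$
Set $S_i(j)=\lfloor p_iT\rfloor$ for $j\le0$, and
$$S_i(j+1)=\hat A_i(j)+R_i(j)-R_i(j+1)+1\qquad(j\ge0).$$
These amounts are nonnegative and are known when their frame begins. They satisfy
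$$\sum_iS_i(j)\le\Theta+N,\qquad|S_i(j)-p_iT|\le\xi/2. \tag{12}$$

Exactly $n_i$ nominal visits start in frame $j$. Round their starts up to integers, give each one $s_i$ travel slots, and divide $S_i(j)$ service slots among them as evenly as possible. Every endpoint moves by less than $\xi$, so the visits remain disjoint. The plan consists of these visits restricted to $t\ge0$. For $t$ in frame $j$, the number of service slots planned at $i$ before $t$ is
$$p_it-\sigma_i(t)+\sigma_i(0)+\sum_{0\le j'<j}\big(S_i(j')-p_iT\big)+O(\xi). \tag{13}$$

**(C) Regularity.** A visit has length at most $p_iT_i+2\xi\le\min\{(1-\zeta)T_i,\,CK\}$. An interval $I$ meets at most $|I|/T_i+2$ visits of $i$. This gives (R1). The choice of phases gives (R2).

By (12), (13) and the choice of phases, the number of service slots in $I$ is at most
$$(P+\delta+N/T)|I|+C\sqrt{K\Lambda\ell}.$$
The number of travel slots is at most $(\sum_ie_i+N\bar s/T)|I|+CN^4$. Since $(\bar s+1)N\le\delta T$, condition (R3) follows from (6). Proposition 3 with $H=\infty$ gives $\sum_ib_i(t)\le\Gamma$ at all times.

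**(D) The real queues.** Let $X_i(t)$ be the number of arrivals before $t$ minus the number of executions before $t$. Looking back to the last time at which $x_i\le1$ gives
$$x_i(t)\le1+\max_{t'\le t}\big(X_i(t)-X_i(t')\big).$$
For $t$ in frame $j$, equation (13) and the definition of $S_i$ yield
$$X_i(t)=\sigma_i(t)-\sigma_i(0)+R_i(j)+b_i(t)+\Xi_i(t)+O(\xi),$$
where
$$\Xi_i(t)=\sum_{0\le j'<j}\big(A_i(j')-\hat A_i(j')-1\big)+\sum_{jT\le t''<t}\big(a_i(t'')-p_i\big).$$
If $t'\le t$ lies in frame $j_0$, then
$$\Xi_i(t)-\Xi_i(t')\le2\omega+1+\sum_{j'=j_0}^{j}\big(2TE_i(j')-1\big).$$
By Kingman's bound, the maximum of the last sum over $j_0$ has expectation at most one. Since $\sigma_i$, $R_i$ and $b_i$ are nonnegative,
$$\mathbb E\,x_i(t)\le\sigma_i(t)+\mathbb E\,R_i(j)+\mathbb E\,b_i(t)+C\xi .$$
The average of $\sigma_i$ over integer times is at most $h_i/2+1\le F_i+2$. By (11), the average cost is therefore at most
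$$\sum_ic_iF_i+C\big(N+K/\eta+\Gamma+N\xi\big).$$
Here $N$ and $N\xi$ are at most $K$, and $K\le\eta^4\Lambda$. With (9), the error is at most $C\eta\Lambda$. ∎
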